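\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sbb}{\mathbb{S}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\SP}{\mathcal{S}^{\Phi}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\tp}{^\top}

\begin{document}

\title{Data-driven optimal control via linear programming: the sample complexity of boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear program (LP) built from sampled Bellman inequalities is often unbounded. Falconi, Martinelli and Lygeros designed datasets that prevent this in linear quadratic policy evaluation, and left nonlinear and stochastic systems open. We treat both, assuming that state-action pairs can be sampled at will and that the span of the $r$ features contains a Lyapunov function dominating them. This function need not be known. An adaptive rule makes the LP bounded, for the prescribed objective, with $O(r\log(r\kappa/(1-\beta)))$ samples, where $\beta$ is the discounted decay rate of the Lyapunov function and $\kappa$ is a condition number. For bounded features that include the constants, a nondegenerate objective and a discount factor $\gamma<1$, the Lyapunov assumption holds for every system, with $\beta=\gamma$. In that class the count is worst-case optimal up to an absolute constant when $r\ge6$, $\gamma\ge1/2$ and $\kappa\ge r^2$. For deterministic policy evaluation, the $q$-function is the unique optimizer whenever the features represent it. In the linear quadratic case a randomized design achieves this, almost surely, with exactly $r$ samples, the least possible number.
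\end{abstract}

\begin{IEEEkeywords}
Approximate dynamic programming, data-driven control, experiment design, linear programming, sample complexity
\end{IEEEkeywords}

\section{Introduction}

\subsection{Literature review}

The cost-to-go of a discounted control problem is the largest function that satisfies the Bellman inequalities, so it can be computed by linear programming (LP) \cite{Manne}. For large or continuous spaces, one searches in the span of $r$ features \cite{Schweitzer,dFVR03} and keeps finitely many inequalities \cite{dFVR04}. Since each observed transition supplies one inequality, the method can be used without a model \cite{Banjac,Relaxed}.

Once inequalities are dropped, the optimal value may be infinite. A common remedy is to confine the variables to a bounded set \cite{dFVR04,Sutter}, which may then determine the solution. Guarantees without such a set are available when the feature vectors of the retained states cover all the others by nonnegative combinations \cite{LRALP,Shariff}. Such a cover can be very large, and on a continuous space a finite one need not exist. For ergodic data, a rank condition makes the feasible region bounded after sufficiently many samples \cite{Lu22,Lu23}.

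Two works are closest to ours. Falconi, Martinelli and Lygeros \cite{FML} show that the policy evaluation LP is bounded exactly when its objective vector lies in the cone generated by the data. For the linear quadratic regulator (LQR) with $n$ states and $m$ inputs, they enforce this condition with $r+n+m$ designed samples. They seek a unique optimizer by selecting or perturbing the objective. Martinelli, Pezzetti, Schmid, D\"orfler and Lygeros \cite{Moment} study the LP for the optimal $q$-function, with deterministic nonlinear dynamics and polynomial features. They take the data as given and look for an objective inside the cone by moment matching. Their guarantee applies when the matching problem is feasible.

\subsection{Motivations}

The objective of the LP specifies where the approximation should be accurate \cite{dFVR03}, so one would like to fix it first and collect data afterwards. The construction of \cite{FML} does so by solving a Lyapunov equation, which ties it to linear dynamics. Extensions to larger classes, such as polynomial systems, and to stochastic systems are the two problems posed in \cite[Sec.~VI]{FML}. The results of \cite{Moment} address the first one by changing the objective, and do not bound the amount of data required.

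We therefore ask how many experiments on an unknown system are needed to bound the LP for a given objective. The difficulty is that the cone condition must hold exactly: an objective vector that misses the cone by any amount gives an infinite value.

\subsection{Outline and Contributions}

Section \ref{sec:back} fixes the setting. Section \ref{sec:LP} contains the main results. Theorem \ref{th:upper} extends the guarantees of \cite[Thms.~3 and 4]{FML} from the LQR to all systems and features that satisfy a Lyapunov condition (Assumption \ref{ass:lyap}). It uses at most $51\,r\log(6r\kappa/(1-\beta))$ experiments, and the algorithm knows neither the Lyapunov function nor $\beta$ and $\kappa$. For bounded features that include the constants and $\gamma<1$, no condition on the dynamics remains (Corollary \ref{cor:bounded}). Theorem \ref{th:lower} is a lower bound in this second setting, valid for all adaptive randomized designs. The two bounds have the same order in the range given in Corollary \ref{cor:tight}. Section \ref{sec:LQR} returns to the LQR and lowers the count of \cite{FML} to $2(n+m)-1$ for boundedness, and to $r$ for almost sure exact recovery. Section \ref{sec:ex} gives examples. Table \ref{tab:comp} compares the guarantees.

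Several ingredients have earlier sources. Lyapunov functions in the span of the features appear in the error analysis of \cite{dFVR03}. Evaluating an unknown map at an extreme point of a linear functional, inside a cutting-plane method, is the idea behind the computation of approximate expected fixed points on a known compact set in \cite{Zhang}, which builds on \cite{PR}. Our localization scheme is a variant of the method of inscribed ellipsoids \cite{TKE}, used in \cite{RS} to learn Lyapunov functions with the help of a verifier. The lower bound is a reduction to string guessing, in the manner of \cite{BGP}. The step that allows an unknown Lyapunov function, without any verifier, is Lemma \ref{lem:two}: one experiment tests a candidate Lyapunov function and a candidate direction of unboundedness together, and gives a cut for at least one of them.

Two limitations should be noted. We count experiments, and do not claim polynomial running time for general features. For the LP associated with the optimal $q$-function, we prove boundedness but not accuracy.

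\begin{table*}[t]
\centering
\begin{tabular}{l|lll}
Work & Setting & Objective & Samples that guarantee boundedness\\ \hline
\cite{Lu22,Lu23} & Ergodic data, full-rank feature covariance & Prescribed & Sufficiently many\\
\cite{FML} & LQR, policy evaluation & Designed or prescribed & $r+n+m$\\
\cite{Moment} & Deterministic systems, polynomial features & Designed from the data & Checked after sampling\\
Theorem \ref{th:upper} & Nonlinear or stochastic systems, Assumption \ref{ass:lyap} & Prescribed & $51\,r\log(6r\kappa/(1-\beta))$\\
Theorem \ref{th:LQR} & LQR, policy evaluation & Prescribed & $2(n+m)-1$
\end{tabular}
\caption{Boundedness guarantees without regularization. In \cite{FML} and in this paper the sampled pairs are chosen by the algorithm.}
\label{tab:comp}
\end{table*}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $e_j$ for the coordinate vectors and $\Sbb^n$ for the symmetric $n\times n$ matrices. For a function $q$ and a nonnegative measure $c$, we set $\|q\|_{1,c}=\int|q|\,dc$ and $\|q\|_\infty=\sup|q|$. Logarithms are natural unless a base is shown. The \emph{John ellipsoid} of a convex body $S$ is its inscribed ellipsoid of largest volume, and $\nu(S)$ is that volume. For subsets of a hyperplane, these notions are taken within the hyperplane. Results of \cite{FML} are numbered as in its arXiv version.

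\section{Background on Dynamic Programming}\label{sec:back}

\subsection{General formulation}

Let $z=(x,u)\in\Zb=\Xb\times\Ub$ be a state-action pair, with $\Xb\subseteq\R^n$ and $\Ub\subseteq\R^m$. The system moves to $x^+\in\Xb$ and incurs a cost $l(z)\ge0$, and future costs are discounted by $\gamma\in(0,1]$. If $x^+=f(z)$ and the policy $\pi$ has finite cost, its $q$-function satisfies
\begin{equation}\label{eq:bell}
q_\pi(z)=l(z)+\gamma\,q_\pi(x^+,\pi(x^+)).
\end{equation}
The optimal $q$-function $q^*$ satisfies the same equation with last term $\gamma\inf_wq^*(x^+,w)$. For stochastic systems, the last term is replaced by its expectation.

To treat these problems together, we say that an \emph{experiment} at a chosen point $z\in\Zb$ returns a nonnegative cost and a probability measure $\mu$ on $\Zb$. The cases of interest are the following.
\begin{itemize}
\item[(E1)] Deterministic policy evaluation: $\mu$ is the point mass at $(x^+,\pi(x^+))$, as in \cite{FML}.
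\item[(E2)] The deterministic LP for $q^*$: $\mu$ is the point mass at $(x^+,w)$, for an input $w$ selected in any way, as in \cite{Moment}.
\item[(E3)] Stochastic systems: $\mu$ is the law of one of these pairs, or the empirical distribution of one or more draws from it.
\end{itemize}

\subsection{Linear quadratic problem}

Here $\Zb=\R^{n+m}$, $x^+=Ax+Bu$, the cost is a positive semidefinite quadratic form, and $\pi(x)=Kx$. The successor of $z$ is $A_Kz$, where
\[
A_K=\begin{bmatrix}A&B\\KA&KB\end{bmatrix}.
\]
As in \cite{FML}, we assume that $\sqrt\gamma A_K$ has spectral radius less than one. Then $q_\pi(z)=z\tp Q_\pi z$ for some $Q_\pi\in\Sbb^{n+m}$.

\section{The Linear Programming Approach with Designed Data}\label{sec:LP}

\subsection{Approximate linear program}

Let $\Phi(z)$ be a row of $r\ge2$ linearly independent measurable features. Write $q_\alpha=\Phi\alpha$ and $\SP=\{q_\alpha:\alpha\in\R^r\}$. We are given a nonnegative measure $c$ for which the features are integrable, and we set $b=\int\Phi\,dc$. A dataset $D=\{(z_i,l_i,\mu_i)\}_{i=1}^N$ defines the rows
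\[
M_i=\Phi(z_i)-\gamma\int\Phi\,d\mu_i
\]
and the program
\begin{equation}\label{eq:LP}
\tilde J=\sup_{\alpha\in\R^r}\ b\alpha\quad\text{s.t.}\quad M_i\alpha\le l_i,\quad i=1,\dots,N.
\end{equation}
The point $\alpha=0$ is feasible. By LP duality, $\tilde J<\infty$ if and only if $b$ is a nonnegative combination of the $M_i$ \cite[Thm.~1]{FML}.

\begin{assumption}\label{ass:lyap}
There are a nonnegative function $\psi=\Phi p_\psi\in\SP$ with $\int\psi\,dc=1$, and constants $\kappa\ge1$ and $\beta\in[0,1)$, such that
\begin{align}
|q(z)|&\le\kappa\,\|q\|_{1,c}\,\psi(z),\label{eq:dom}\\
\gamma\int\psi\,d\mu&\le\beta\,\psi(z)\label{eq:drift}
\end{align}
for all $q\in\SP$, all $z\in\Zb$, and all $\mu$ that an experiment at $z$ can return.
\end{assumption}

Inequality \eqref{eq:dom} implies that $\|\cdot\|_{1,c}$ is a norm on $\SP$. We call $c$ \emph{nondegenerate} when this is so. The objects $\psi$, $\kappa$ and $\beta$ are used in the analysis only.

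We aim for a property stronger than boundedness. Let
\[
\Kc_D=\{p\in\R^r: M_ip\ge0,\ i=1,\dots,N\},
\]
so that $-\Kc_D$ is the recession cone of the feasible region. We call $D$ \emph{coercive} if $bp>0$ for every nonzero $p\in\Kc_D$. This can be tested by linear programming.

\begin{propo}\label{pr:coercive}
Let $D$ be coercive.
\begin{enumerate}
\item The optimizers of \eqref{eq:LP} form a nonempty compact set. Some subset of at most $r$ constraints gives the same optimal value.
\item In case (E1), if $q_\pi\in\SP$, then $q_\pi$ is the only optimizer.
\item In case (E1) and under Assumption \ref{ass:lyap}, if $|q_\pi-q_{\alpha_0}|\le\varepsilon\psi$ for some $\alpha_0$, then $|\tilde J-\int q_\pi\,dc|\le2\varepsilon/(1-\beta)$.
\end{enumerate}
\end{propo}

\begin{proof}
1) The feasible points with $b\alpha\ge0$ form a nonempty polyhedron. If $-p$ is a recession direction of it, then $p\in\Kc_D$ and $bp\le0$, so $p=0$. The polyhedron is therefore compact. The dual of \eqref{eq:LP} has a basic optimal solution $\lambda\ge0$, with $\sum_i\lambda_iM_i=b$, $\sum_i\lambda_il_i=\tilde J$, and at most $r$ nonzero entries. By weak duality, the constraints with $\lambda_i>0$ already imply $b\alpha\le\tilde J$.

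2) Let $q_\pi=\Phi\alpha_\pi$. By \eqref{eq:bell}, $M_i\alpha_\pi=l_i$ for all $i$. Any other feasible $\alpha$ thus has $\alpha_\pi-\alpha\in\Kc_D\setminus\{0\}$, and so $b\alpha<b\alpha_\pi$.

3) By \eqref{eq:bell} and \eqref{eq:drift}, $|l_i-M_i\alpha_0|\le\varepsilon(1+\beta)\psi(z_i)$. Moreover,
\[
(1-\beta)\sum_i\lambda_i\psi(z_i)\le\sum_i\lambda_iM_ip_\psi=bp_\psi=1.
\]
Hence $|\tilde J-b\alpha_0|\le\varepsilon(1+\beta)/(1-\beta)$. Adding $|b\alpha_0-\int q_\pi\,dc|\le\varepsilon$ gives the claim.
\end{proof}

Part 2 requires neither the general position condition of \cite[Cor.~1]{FML} nor a perturbation of $c$.

\subsection{Construction of the dataset}

Let $\Pc=\{p:q_p\ge0\text{ on }\Zb\}$. This closed convex cone depends on the features only. The following lemma tells us where to experiment.

\begin{lemma}\label{lem:two}
Let $v\in\inte\Pc$, $\alpha\notin\Pc$ and $\eta\in(0,1)$. Then
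\[
t=\sup\{-q_\alpha(z)/q_v(z):q_v(z)>0\}
\]
is finite and positive. Take any $z$ such that
\begin{equation}\label{eq:query}
q_v(z)>0,\qquad -q_\alpha(z)/q_v(z)\ge(1-\eta)t .
\end{equation}
Then the row $M$ produced by an experiment at $z$ satisfies $M\alpha\le0$ or $Mv\le\eta\,q_v(z)$.
\end{lemma}

\begin{proof}
As $v$ is interior to $\Pc$, there is $\delta>0$ with $q_v\ge\delta\|\Phi\|$ on $\Zb$. So $q_v$ vanishes only where $\Phi$ does, and $t\le\|\alpha\|/\delta$. Since $q_\alpha$ is negative somewhere, $t>0$. The function $q_\alpha+tq_v$ is nonnegative on $\Zb$, and thus has a nonnegative integral under the returned measure. Therefore
\[
M\alpha+t\,Mv\le q_\alpha(z)+tq_v(z)\le t\,\eta\,q_v(z),
\]
which gives the alternative.
\end{proof}

By John's theorem (Appendix \ref{app:john}), a linear change of basis that depends only on $\Phi$ and $c$ gives
\begin{equation}\label{eq:norm}
\|p\|\le\|q_p\|_{1,c}\le\sqrt r\,\|p\|,\qquad p\in\R^r.
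\end{equation}
Such a change affects neither the LP nor coercivity, so we assume \eqref{eq:norm}. We work in the hyperplane $\Hc=\{p:bp=1\}$, of dimension $d=r-1$, and maintain two convex bodies in it. The body $\Vc$ holds the candidate Lyapunov functions. The body $\Rc$ is a truncated section of $\Kc_D$. As long as $D$ is not coercive, $\Rc$ is long in some direction, and moving along that direction leads to a point outside $\Pc$ that is still well inside $\Rc$. Algorithm \ref{alg:main} applies Lemma \ref{lem:two} to this point and to the center of $\Vc$.

\begin{algorithm}[t]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE features $\Phi$ satisfying \eqref{eq:norm}, objective vector $b$
\STATE $D\leftarrow\emptyset$, $\Vc\leftarrow\{p\in\Hc:\|p\|\le1\}$, $\Rc\leftarrow\{p\in\Hc:\|p\|\le8r\}$
\WHILE{$D$ is not coercive}
\STATE Let $v$ be the center of the John ellipsoid of $\Vc$
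\IF{$v\notin\inte\Pc$}
\STATE Find a row $a\ne0$ with $av\le0\le ap$ for all $p\in\Pc$, and intersect $\Vc$ with $\{p:ap\ge0\}$
\ELSE
\STATE Let $g$ be the center and $h$ a longest semi-axis vector of the John ellipsoid of $\Rc$
\STATE Let $\alpha$ be a point of larger norm among $g\pm h/4$
\STATE Set $i=|D|+1$ and choose $z_i$ satisfying \eqref{eq:query} with $\eta=\exp(-i/r)$
\STATE Run an experiment at $z_i$ and append it to $D$
\STATE Intersect both $\Vc$ and $\Rc$ with $\{p:M_ip\ge0\}$
\ENDIF
\ENDWHILE
\ENSURE dataset $D$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let Assumption \ref{ass:lyap} hold. For every sequence of outcomes of the experiments, Algorithm \ref{alg:main} is well defined and stops after at most
\begin{equation}\label{eq:bound}
51\,r\log\frac{6r\kappa}{1-\beta}
\end{equation}
iterations, each with at most one experiment. The resulting dataset is coercive. In particular, the LP \eqref{eq:LP} is bounded for the prescribed measure $c$, and Proposition \ref{pr:coercive} applies.
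\end{theorem}

\begin{proof}
\emph{Step 1: both bodies always contain a fixed ball.} Put $\delta=(1-\beta)/2$ and $\rho=\delta/(\kappa\sqrt r)$. If $\|p-p_\psi\|\le\rho$, then \eqref{eq:dom} and \eqref{eq:norm} give
\[
(1-\delta)\psi\le q_p\le(1+\delta)\psi .
\]
Hence $p\in\Pc$, and in particular $p_\psi\in\inte\Pc$. By \eqref{eq:drift}, every experiment satisfies
\[
M_ip\ge\big(1-\delta-\beta(1+\delta)\big)\psi(z_i)\ge0 .
\]
If also $p\in\Hc$, then $\|p\|\le\|q_p\|_{1,c}=bp=1$. So the ball of $\Hc$ with center $p_\psi$ and radius $\rho$ lies in $\Vc$ and in $\Rc$ at all times.

Every cutting row is strictly positive at $p_\psi$. For the rows $a$, this follows from $p_\psi\in\inte\Pc$. For the rows $M_i$, the condition $q_v(z_i)>0$ and \eqref{eq:dom} give $\psi(z_i)>0$, so that
\begin{equation}\label{eq:strict}
M_ip_\psi\ge(1-\beta)\psi(z_i)>0 .
\end{equation}
Consequently, a point of $\Hc$ at which a cutting row is nonpositive is not interior to the body left by that cut.

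\emph{Step 2: the iterations are well defined.} If $v\notin\inte\Pc$, the row $a$ exists by separation from a convex cone. Otherwise we must check that $\alpha\notin\Pc$, so that Lemma \ref{lem:two} applies.

We first find $y\in\Kc_D$ with $y\neq0$ and $by=0$. If $D$ is empty, this is possible because $r\ge2$. If not, since $D$ is not coercive, there is a nonzero $p\in\Kc_D$ with $bp\le0$. Then $y=p-(bp)p_\psi$ belongs to $\Kc_D$ and $by=0$. If $y$ were zero, $p$ would be a negative multiple of $p_\psi$, and \eqref{eq:strict} would contradict $M_1p\ge0$.

The half-line from $p_\psi$ in the direction $y$ lies in $\Hc\cap\Kc_D$, and $\Rc$ is the part of $\Hc\cap\Kc_D$ with norm at most $8r$. As $\|p_\psi\|\le1$, the diameter of $\Rc$ is at least $8r-1>8d$. By (J1) in Appendix \ref{app:john}, it is at most $2d\|h\|$. Thus $\|\alpha\|\ge\|h\|/4>1$. It follows that $\|q_\alpha\|_{1,c}>1=\int q_\alpha\,dc$, so $q_\alpha$ takes a negative value.

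\emph{Step 3: all but a few iterations shrink one of the bodies.} Call an iteration \emph{productive} if it lowers $\log\nu(\Vc)+\log\nu(\Rc)$ by at least $1/25$. By Lemma \ref{lem:cut} in Appendix \ref{app:john} and Step 1, this happens whenever the cut applied to one of the bodies is nonpositive at a point of its John ellipsoid, shrunk by the factor $1/4$ about the center.

An iteration without an experiment is productive, since $av\le0$. Consider the $i$th experiment, with $i\ge r\log(4r\kappa/(1-\beta))$. Then $(4d+1)\kappa\eta\le1-\beta$. If $M_i\alpha\le0$, the iteration is productive through $\Rc$. Otherwise, Lemma \ref{lem:two}, \eqref{eq:dom} and $\|q_v\|_{1,c}=bv=1$ give $M_iv\le\eta\kappa\psi(z_i)$. Define
\[
v'=v-\frac{p_\psi-v}{4d}.
\]
Since $p_\psi\in\Vc$, property (J1) and the symmetry of ellipsoids place $v'$ in the shrunk John ellipsoid of $\Vc$. By \eqref{eq:strict},
\begin{align*}
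4d\,M_iv'&=(4d+1)M_iv-M_ip_\psi\\
&\le\big((4d+1)\kappa\eta-(1-\beta)\big)\psi(z_i)\le0 .
\end{align*}
So the iteration is productive through $\Vc$.

\emph{Step 4: counting.} The two bodies start as balls of radii at most $1$ and $8r$. They never grow, and they always contain a ball of radius $\rho$. The number of productive iterations is therefore at most
\[
25\,d\log\frac{8r}{\rho^2}=25\,d\log\frac{32r^2\kappa^2}{(1-\beta)^2}\le50\,r\log\frac{6r\kappa}{1-\beta}.
\]
By Step 3, there are at most $r\log(4r\kappa/(1-\beta))$ other iterations. This proves \eqref{eq:bound}. The loop ends only when $D$ is coercive.
\end{proof}

The proof uses no continuity of the dynamics and no independence between experiments. When the features are bounded, a constant serves as Lyapunov function for every system.

\begin{corollary}\label{cor:bounded}
Let $\gamma<1$, let $\SP$ consist of bounded functions and contain the constants, and let $c$ be a nondegenerate probability measure. Put
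\begin{equation}\label{eq:kappa}
\kappa=\max_{q\in\SP\setminus\{0\}}\|q\|_\infty/\|q\|_{1,c}.
\end{equation}
For every system on $\Xb$, in each of the cases (E1)--(E3), Algorithm \ref{alg:main} returns a coercive dataset with $N\le51\,r\log(6r\kappa/(1-\gamma))$.
\end{corollary}

\begin{proof}
The maximum is finite by equivalence of norms, and Assumption \ref{ass:lyap} holds with $\psi=1$ and $\beta=\gamma$.
\end{proof}

In case (E3), the conclusion holds for every realization of the noise, even with one draw per constraint. In case (E2), imposing the inequality at each $z_i$ for all $w\in\Ub$ only adds constraints, so the program for $q^*$ in \cite[Sec.~III-C]{FML} is bounded too.

The Lyapunov function may also lie outside $\SP$. It is enough that Assumption \ref{ass:lyap} holds for a known larger space of finite dimension, for instance the one obtained by adding the constants. One runs the algorithm in the larger space, and coercivity passes to every subspace.

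As for computation, each iteration requires at most two convex determinant maximizations \cite[Sec.~8.4]{Boyd}, a separation from $\Pc$, and the approximate maximization \eqref{eq:query}. The last two tasks involve the features but not the system. They are eigenvalue problems for quadratic forms, and may be hard for general polynomials.

\subsection{Lower bound}

We now show that the logarithms of $\kappa$ and of the horizon $1/(1-\gamma)$ are both needed, each multiplied by $r$. A \emph{design} is a rule, possibly randomized, that selects each experiment using $\Phi$, $c$, $\gamma$ and the previous outcomes. We call it \emph{successful} if, for every deterministic system on $\Xb$, the LP \eqref{eq:LP} in case (E1) is bounded with probability at least $1/2$.

\begin{theorem}\label{th:lower}
Let $r\ge5$, $\gamma\in[1/2,1)$ and $\bar\kappa\ge6r$. There are a finite set $\Xb\subset\R$, a one-point set $\Ub$, and $r$ features and a measure as in Corollary \ref{cor:bounded}, with $\kappa\le\bar\kappa$, such that every successful design with at most $N$ experiments has
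\[
N\ge\frac r{360}\log\frac{\bar\kappa}{r(1-\gamma)} .
\]
This remains true if the stage cost is known to be $l=1$, so that $q_\pi\in\SP$.
\end{theorem}

The proof is given in Appendix \ref{app:lower}. Let $N^*(r,\bar\kappa,\gamma)$ be the least $N$ such that every choice of $\Zb$, $r$ features and $c$ as in Corollary \ref{cor:bounded}, with $\kappa\le\bar\kappa$, admits a successful design with at most $N$ experiments.

\begin{corollary}\label{cor:tight}
If $r\ge5$, $\gamma\in[1/2,1)$, $\bar\kappa\ge6r$ and $\bar\kappa/(1-\gamma)\ge r^2$, then
\[
\frac r{720}\log\frac{\bar\kappa}{1-\gamma}\le N^*(r,\bar\kappa,\gamma)\le102\,r\log\frac{\bar\kappa}{1-\gamma}.
\]
\end{corollary}

\begin{proof}
With $T=\bar\kappa/(1-\gamma)$, we have $6rT\le T^2$ and $T/r\ge\sqrt T$. Apply Corollary \ref{cor:bounded} and Theorem \ref{th:lower}.
\end{proof}

\section{Linear Quadratic Regulator Problem}\label{sec:LQR}

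Put $\bar n=n+m\ge2$, and let $\SP$ be the space of quadratic forms $z\tp Qz$, so that $r=\bar n(\bar n+1)/2$. The objective is $\tr(QC)$ for a prescribed $C\succ0$, which corresponds to a centered Gaussian measure $c$ with covariance $C$. By stability, there are $W\succ0$ and $\beta<1$ with $\gamma A_K\tp WA_K\preceq\beta W$. Assumption \ref{ass:lyap} then holds with $\psi(z)=z\tp Wz/\tr(WC)$, the constant $\kappa$ being finite by equivalence of norms. Theorem \ref{th:upper} therefore covers the setting of \cite[Thms.~3 and 4]{FML}.

Linearity allows a smaller dataset. We keep the Lyapunov equation approach of \cite{FML}, but reuse the exploratory samples in the certificate of boundedness. Identify rows with symmetric matrices through the trace. Then $b=C$ and $M_i=\Lambda(z_iz_i\tp)$, where $\Lambda(P)=P-\gamma A_KPA_K\tp$. The map $\Lambda$ is invertible, and
\[
P_C:=\Lambda^{-1}(C)=\sum_{k\ge0}\gamma^kA_K^kC(A_K^k)\tp\succ0 .
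\]
So the LP is bounded if $P_C$ is a nonnegative combination of the $z_iz_i\tp$. If these matrices form a basis of $\Sbb^{\bar n}$ and all coefficients $\lambda_i$ are positive, then $D$ is coercive. Indeed, for $p\in\Kc_D$ the sum $bp=\sum_i\lambda_iM_ip$ has nonnegative terms, and they all vanish only if $p=0$.

We first experiment at the columns of an invertible $\bar n\times\bar n$ matrix $G$. This reveals $A_KG$, hence $A_K$ and $P=G^{-1}P_CG^{-\top}$. (See \cite{Synthesis} for a related use of a few spanning samples.) Let $\mathcal I=\{(j,k):1\le j,\ j+2\le k\le\bar n\}$ and
\[
S=I+\sum_{(j,k)\in\mathcal I}(e_j+e_k)(e_j+e_k)\tp .
\]
For small $\varepsilon\ge0$, let $Y(\varepsilon)$ be the lower triangular Cholesky factor of $P-\varepsilon S\succ0$, with columns $y_j(\varepsilon)$.

\begin{theorem}\label{th:LQR}
In the LQR setting above, the following hold.
\begin{enumerate}
\item Further experiments at $Gy_j(0)$, $j<\bar n$, give a bounded LP with $N=2(n+m)-1$.
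\item Let $G$ have independent standard normal entries. Almost surely, $Y_{j+1,j}(\varepsilon)\ne0$ for all $j<\bar n$ and all small $\varepsilon>0$. For such an $\varepsilon$, take instead the further experiments at $Gy_j(\varepsilon)$, $j<\bar n$, and at $G(e_j+e_k)$, $(j,k)\in\mathcal I$. Then $N=r$, and $Q_\pi$ is the unique optimizer for the unperturbed matrix $C$.
\item No dataset with $N<r$ gives a unique optimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We have $P=\sum_jy_j(0)y_j(0)\tp$, and $y_{\bar n}(0)$ is a multiple of $e_{\bar n}$. Since $Ge_{\bar n}$ has been sampled, $P_C=GPG\tp$ lies in the required cone.

2) The minor of $P$ with rows $1,\dots,j-1,j+1$ and columns $1,\dots,j$ is a positive multiple of $Y_{j+1,j}(0)$. It is a rational function of $G$. It is not identically zero, because $P$ ranges over all positive definite matrices as $G$ varies. Hence it is almost surely nonzero, and the first claim follows by continuity of the Cholesky factor.

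The number of samples is $\bar n+(\bar n-1)+(\bar n-1)(\bar n-2)/2=r$. The identity $P=\varepsilon S+\sum_jy_j(\varepsilon)y_j(\varepsilon)\tp$ expresses $P$ as a combination of the $r$ matrices $G^{-1}z_iz_i\tp G^{-\top}$ with positive coefficients, again because $y_{\bar n}(\varepsilon)$ is a multiple of $e_{\bar n}$. It remains to see that these matrices span $\Sbb^{\bar n}$. Those coming from the vectors $e_j$ and $e_j+e_k$ span the symmetric matrices whose entries $(i,i+1)$ all vanish. The entry $(i,i+1)$ of $y_j(\varepsilon)y_j(\varepsilon)\tp$ is zero for $i<j$ and nonzero for $i=j$, so these $\bar n-1$ matrices complete a basis. Thus $D$ is coercive, and Proposition \ref{pr:coercive} applies.

3) If $N<r$, some $p\ne0$ has $M_ip=0$ for all $i$. For any feasible $\alpha$, both points $\alpha\pm p$ are feasible, and one of them has an objective value at least $b\alpha$.
\end{proof}

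\section{Examples}\label{sec:ex}

We illustrate the bounds on three families of systems. To estimate \eqref{eq:kappa}, let $\varphi_1,\dots,\varphi_r$ be a basis of $\SP$ orthonormal in $L^2(c)$, and put $\Gamma=\sup_z\sum_j\varphi_j(z)^2$. Then $\|q\|_\infty^2\le\Gamma\int q^2dc\le\Gamma\|q\|_\infty\|q\|_{1,c}$, so $\kappa\le\Gamma$.

\emph{Example 1 (polynomial features on a box):} Let $\Zb=[-1,1]^{n+m}$, let $c$ be uniform, and let $\SP$ be the polynomials of total degree at most $k$. The normalized tensor Legendre polynomial with multi-index $(k_j)$ has squared supremum
\[
\prod_j(2k_j+1)\le\prod_j(k_j+1)^2\le r^2,
\]
because $\prod_j(k_j+1)$ counts the multi-indices below $(k_j)$. Thus $\kappa\le r^3$. For $\gamma<1$ and any deterministic or stochastic system whose state stays in $\Xb$, at most $51\,r\log(6r^4/(1-\gamma))$ experiments bound the LP.

\emph{Example 2 (unbounded spaces):} Let $\Zb=\R^{n+m}$, let $c$ be a nonsingular Gaussian measure, let $\gamma<1$, and let $\SP$ be the polynomials of degree at most $2k$. Suppose that every possible successor $z^+$ of $z$ obeys
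\[
\|z^+\|_W\le\vartheta\|z\|_W+\omega,\qquad\|z\|_W^2=z\tp Wz,
\]
for some unknown $W\succ0$, $\vartheta\in[0,1)$ and $\omega\ge0$. This allows nonlinear dynamics with bounded disturbances. By convexity, $\|z^+\|_W^{2k}\le\|z\|_W^{2k}+\omega'$, where $\omega'=(1-\vartheta)^{1-2k}\omega^{2k}$. Choose $s>0$ with $\gamma(1+\omega'/s)\le(1+\gamma)/2$, and let $\psi$ be proportional to $s+\|z\|_W^{2k}$. Then \eqref{eq:drift} holds with $\beta=(1+\gamma)/2$, and \eqref{eq:dom} holds with a finite $\kappa$ by equivalence of norms. Theorem \ref{th:upper} applies without knowledge of $W$, $\vartheta$ or $\omega$.

\emph{Example 3 (the role of adaptivity):} The following argument is adapted from the lower bounds for batch reinforcement learning in \cite{Zanette}. Let $\Xb$ be the unit ball of $\R^n$, $n\ge2$, with a single input, affine features, uniform $c$ and $\gamma<1$. Here $\Gamma=n+3$, so Algorithm \ref{alg:main} needs $O(n\log(n/(1-\gamma)))$ experiments. Suppose instead that the points $x_i$ are fixed in advance, and let $f$ be constant, equal to a uniformly random unit vector $\xi$. If $\xi\tp x_i<\gamma$ for all $i$, then $\xi\tp x+\varepsilon$ is a direction of unboundedness for small $\varepsilon>0$. Each event $\xi\tp x_i\ge\gamma$ has probability at most $(1-\gamma^2)^{(n-1)/2}$, since the corresponding spherical cap fits in a ball of radius $\sqrt{1-\gamma^2}$. A successful nonadaptive design therefore needs $N\ge\frac12(1-\gamma^2)^{-(n-1)/2}$.

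\section{Conclusions}

When experiments can be placed freely and the features contain a dominating Lyapunov function, known or not, the data-driven LP can be bounded without a regularizer and without changing its objective. The number of experiments is nearly linear in the number of features and logarithmic in the horizon. For bounded features, it has the optimal worst-case order in the range of Corollary \ref{cor:tight}.

Two questions remain. In the rest of the range of Theorem \ref{th:lower}, the upper and lower bounds can differ by a factor of order $\log r$. It is also open how the count changes when the system cannot be reset to an arbitrary state.

\appendices

\section{Inscribed Ellipsoids}\label{app:john}

Let $S\subset\R^d$ be a convex body with John ellipsoid $E$, centered at $g$. We use two forms of John's theorem \cite{John,Ball}, \cite[Sec.~8.4]{Boyd}.
\begin{itemize}
\item[(J1)] $S\subseteq g+d(E-g)$. If $S=-S$, then $g=0$ and $S\subseteq\sqrt d\,E$.
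\item[(J2)] If $E$ is the unit ball, there are unit vectors $s_j$ and weights $\omega_j>0$ such that $\sum_j\omega_js_j=0$, $\sum_j\omega_js_js_j\tp=I$, and $s_j\tp x\le1$ for all $x\in S$.
\end{itemize}
The next lemma is a version, for cuts that may miss the center, of the volume reduction in \cite{TKE}.

\begin{lemma}\label{lem:cut}
Let $S'\subseteq S$ be a convex body. If some point of $g+\frac14(E-g)$ is not interior to $S'$, then $\log\nu(S')\le\log\nu(S)-1/25$.
\end{lemma}

\begin{proof}
After an affine map, $E$ is the unit ball. Write the John ellipsoid of $S'$ as $E'=\xi+(I+\Delta)E$, with $\Delta$ symmetric and $I+\Delta\succ0$. Put $\tau=1/25$ and suppose that $\log\det(I+\Delta)>-\tau$.

The point $\xi+(I+\Delta)s_j$ lies in $S$, so (J2) gives
\begin{equation}\label{eq:contact}
s_j\tp\xi+s_j\tp\Delta s_j\le0 .
\end{equation}
Summing with the weights $\omega_j$ yields $\tr\Delta\le0$. Take a unit vector $\hat\xi$ with $\xi=\|\xi\|\hat\xi$. Summing \eqref{eq:contact} with the nonnegative weights $\omega_j(1+s_j\tp\hat\xi)$ yields
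\[
\|\xi\|+\tr\Delta\le-\sum_j\omega_j(s_j\tp\hat\xi)(s_j\tp\Delta s_j)\le\|\Delta\|_F .
\]
The last step is the Cauchy--Schwarz inequality, together with $\sum_j\omega_j(s_j\tp\hat\xi)^2=1$ and $\sum_j\omega_j\|\Delta s_j\|^2=\|\Delta\|_F^2$. As $\tr\Delta\ge\log\det(I+\Delta)>-\tau$, we get $\|\xi\|\le\|\Delta\|_F+\tau$.

The eigenvalues $\delta_k$ of $\Delta$ satisfy
\[
\sum_k\big(\delta_k-\log(1+\delta_k)\big)=\tr\Delta-\log\det(I+\Delta)<\tau .
\]
The function $\delta-\log(1+\delta)$ is nonnegative, exceeds $\tau$ for $|\delta|\ge1/2$, and is at least $\delta^2/3$ for $|\delta|\le1/2$. Hence $\|\Delta\|_F\le\sqrt{3\tau}$. It follows that $E'$ contains the ball centered at the origin of radius
\[
1-\|\Delta\|_F-\|\xi\|\ge1-2\sqrt{3\tau}-\tau>1/4 .
\]
So $\frac14E$ is interior to $S'$, contrary to the hypothesis.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

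We construct systems made of independent blocks, each hiding a binary string that must be found before the LP becomes bounded. We begin with the cost of finding the strings.

\begin{lemma}\label{lem:guess}
Let $k$ strings be drawn independently and uniformly from $\{0,1\}^H$. A query names one of them and a guess $w\in\{0,1\}^H$. It returns the first position where the guess is wrong, or reports that there is none. For any adaptive randomized strategy with at most $N$ queries, the probability that all $k$ strings are guessed is at most $2N/(kH)$.
\end{lemma}

\begin{proof}
Fix the randomness of the strategy. By induction, given the past answers, each string has a known prefix and all remaining bits are independent and uniform. Indeed, a guess that conflicts with the known prefix reveals nothing. Any other guess reveals the subsequent bits up to and including the first error, and nothing beyond. It reveals at least $j$ new bits with conditional probability at most $2^{1-j}$, hence at most two in expectation. Success requires all $kH$ bits to be known, and Markov's inequality gives the claim.
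\end{proof}

For a binary string $w$, extended by zeros, let $\theta(w)=3\sum_iw_i4^{-i}\in[0,1)$. If $w$ and $\sigma$ agree in their first $j$ positions, then
\begin{equation}\label{eq:near}
|\theta(w)-\theta(\sigma)|\le4^{-j}.
\end{equation}
If they first differ at position $j$, then
\begin{equation}\label{eq:far}
|\theta(w)-\theta(\sigma)|\ge2\cdot4^{-j}.
\end{equation}

A \emph{block of depth $H$} consists of a finite state set containing $\{0,1\}^H$, a feature space of dimension at most five that contains the constants, a probability measure $c_0$, and dynamics $f_\sigma$ for each $\sigma\in\{0,1\}^H$, with the following properties.
\begin{itemize}
\item[(B1)] Every $q$ in the feature space has $\|q\|_\infty\le(\bar\kappa/r)\|q\|_{1,c_0}$.
\item[(B2)] For each $\sigma$, some $q_\sigma$ in the feature space has $\int q_\sigma\,dc_0>0$ and $q_\sigma(w)\le\gamma q_\sigma(f_\sigma(w))$ at all states $w\ne\sigma$.
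\item[(B3)] The state $f_\sigma(w)$ can be computed from $w$ and the answer to one query of Lemma \ref{lem:guess}, whose guess is $w$ extended by zeros.
\end{itemize}

\emph{Step 1: a block for long horizons.} Let $H$ be an integer with $2\le H\le\log_{16}(3/(1-\gamma))$. The states are the strings in $\{0,1\}^H$, and the features are $1,\theta,\theta^2$. The map $f_\sigma$ corrects the first bit in which $w$ differs from $\sigma$, and fixes $\sigma$. This gives (B3).

Let $c_0$ be uniform on the three states with $\theta=0$, $3/16$ and $15/16$. The three Lagrange polynomials of these nodes are at most $2$ in absolute value on $[0,1]$. Hence $\|q\|_\infty\le6\|q\|_{1,c_0}$, which gives (B1).

The function $q_\sigma=1-(\theta-\theta(\sigma))^2$ is positive at every state. If $w$ first differs from $\sigma$ at position $j$, then \eqref{eq:near} and \eqref{eq:far} give
\begin{align*}
q_\sigma(w)-\gamma q_\sigma(f_\sigma(w))&\le1-\gamma-4\cdot16^{-j}+16^{-j}\\
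&\le1-\gamma-3\cdot16^{-H}\le0 .
\end{align*}
This gives (B2).

\emph{Step 2: a block for large condition numbers.} Let $H$ be an integer with $1\le H\le\log_{512}(\bar\kappa/(2r))$. The states are all strings $w$ of length $|w|\le H$, including the empty one. The feature space is spanned by
\[
1,\quad16^{|w|},\quad256^{|w|},\quad256^{|w|}\theta(w),\quad256^{|w|}\theta(w)^2 .
\]
If $w$ is a proper prefix of $\sigma$, the map $f_\sigma$ appends the next bit of $\sigma$. It fixes all other states. The first error in $w$ extended by zeros tells whether $w$ is a proper prefix of $\sigma$ and, if so, what the next bit is. This gives (B3).

Put $\varepsilon=256^{-H}$. Let $c_0$ assign mass $1-\varepsilon$ to the empty string and spread the remaining mass uniformly over all states. There are fewer than $2^{H+1}$ states, so each has mass at least $1/(2\cdot512^H)\ge r/\bar\kappa$. This gives (B1). For (B2), take
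\[
q_\sigma(w)=16^{|w|}-\tfrac14\,256^{|w|}\big(\theta(w)-\theta(\sigma)\big)^2 .
\]
If $w$ is a prefix of $\sigma$, then $\frac34\,16^{|w|}\le q_\sigma(w)\le16^{|w|}$ by \eqref{eq:near}. For a proper prefix, it follows that $\gamma q_\sigma(f_\sigma(w))\ge12\gamma\,16^{|w|}\ge q_\sigma(w)$. If $w$ is not a prefix, then $q_\sigma(w)\le0$ by \eqref{eq:far}, and so $q_\sigma(w)\le\gamma q_\sigma(w)$. Finally, $q_\sigma\ge-256^H/4$ everywhere, whence
\[
\int q_\sigma\,dc_0\ge\tfrac34(1-\varepsilon)-\tfrac14>0 .
\]

\emph{Step 3: a block of depth $H$ forces $N\ge rH/36$.} Take $k=\lfloor r/5\rfloor\ge r/9$ disjoint copies of the block, and extend their features by zero outside each copy. Add isolated fixed states, each with its indicator as a feature, until the dimension is exactly $r$. Label all states by distinct real numbers, and set $l=1$. There are at most $r$ components, counting copies and isolated states. Let $c$ be the average of their measures, with a point mass for each isolated state. The constants belong to $\SP$, and (B1) gives $\kappa\le\bar\kappa$.

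Give each copy an independent uniform string $\sigma$, with dynamics $f_\sigma$. Suppose that in some copy the state $\sigma$ is never sampled. By (B2), all positive multiples of $q_\sigma$, extended by zero, are feasible for \eqref{eq:LP}, and their objective values tend to infinity. A successful design must therefore sample all $k$ hidden strings with probability at least $1/2$. By (B3) and Lemma \ref{lem:guess}, this requires $N\ge kH/4\ge rH/36$.

\emph{Step 4: choice of the depth.} Let
\[
H=\max\Big\{36,\ \Big\lfloor\log_{16}\frac3{1-\gamma}\Big\rfloor,\ \Big\lfloor\log_{512}\frac{\bar\kappa}{2r}\Big\rfloor\Big\}.
\]
If $H>36$, Step 1 or Step 2 provides a block of depth $H$, and so $N\ge rH/36$. If $H=36$, take instead $r$ isolated fixed states with indicator features and uniform $c$. Then $\kappa=r$, and the LP is unbounded unless every state is sampled, so again $N\ge r=rH/36$. In both cases,
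\[
\log\frac{\bar\kappa}{r(1-\gamma)}\le(H+1)(\log512+\log16)\le10H,
\]
and the theorem follows. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{Manne} A. S. Manne, ``Linear programming and sequential decisions,'' \emph{Management Science}, vol. 6, no. 3, pp. 259--267, 1960.
\bibitem{Schweitzer} P. J. Schweitzer and A. Seidmann, ``Generalized polynomial approximations in Markovian decision processes,'' \emph{J. Math. Anal. Appl.}, vol. 110, pp. 568--582, 1985.
\bibitem{dFVR03} D. P. de Farias and B. Van Roy, ``The linear programming approach to approximate dynamic programming,'' \emph{Operations Research}, vol. 51, no. 6, pp. 850--865, 2003.
\bibitem{dFVR04} D. P. de Farias and B. Van Roy, ``On constraint sampling in the linear programming approach to approximate dynamic programming,'' \emph{Math. Oper. Res.}, vol. 29, no. 3, pp. 462--478, 2004.
\bibitem{Banjac} G. Banjac and J. Lygeros, ``A data-driven policy iteration scheme based on linear programming,'' in \emph{IEEE Conf. Decision and Control}, 2019, pp. 816--821.
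\bibitem{Relaxed} A. Martinelli, M. Gargiani, and J. Lygeros, ``Data-driven optimal control with a relaxed linear program,'' \emph{Automatica}, vol. 136, 110052, 2022.
\bibitem{Sutter} T. Sutter, A. Kamoutsi, P. Mohajerin Esfahani, and J. Lygeros, ``Data-driven approximate dynamic programming: A linear programming approach,'' in \emph{IEEE Conf. Decision and Control}, 2017, pp. 5174--5179.
\bibitem{LRALP} C. Lakshminarayanan, S. Bhatnagar, and C. Szepesv\'ari, ``A linearly relaxed approximate linear program for Markov decision processes,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 4, pp. 1185--1191, 2018.
\bibitem{Shariff} R. Shariff and C. Szepesv\'ari, ``Efficient planning in large MDPs with weak linear function approximation,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol. 33, 2020.
\bibitem{Lu22} F. Lu, P. G. Mehta, S. P. Meyn, and G. Neu, ``Convex analytic theory for convex Q-learning,'' in \emph{IEEE Conf. Decision and Control}, 2022, pp. 4065--4071.
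\bibitem{Lu23} F. Lu and S. P. Meyn, ``Convex Q learning in a stochastic environment,'' in \emph{IEEE Conf. Decision and Control}, 2023, pp. 776--781.
\bibitem{FML} L. Falconi, A. Martinelli, and J. Lygeros, ``Data-driven optimal control via linear programming: boundedness guarantees,'' \emph{IEEE Trans. Autom. Control}, vol. 70, no. 3, pp. 1683--1697, 2025; arXiv:2310.19563.
\bibitem{Moment} A. Martinelli, L. Pezzetti, N. Schmid, F. D\"orfler, and J. Lygeros, ``Bounded linear programs for data-driven optimal control via moment-matching,'' arXiv:2608.24709, 2026.
\bibitem{Zhang} B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm, ``Learning and computation of $\Phi$-equilibria at the frontier of tractability,'' arXiv:2502.18582, 2025.
\bibitem{PR} C. H. Papadimitriou and T. Roughgarden, ``Computing correlated equilibria in multi-player games,'' \emph{J. ACM}, vol. 55, no. 3, 2008.
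\bibitem{TKE} S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, ``The method of inscribed ellipsoids,'' \emph{Soviet Math. Dokl.}, vol. 37, pp. 226--230, 1988.
\bibitem{RS} H. Ravanbakhsh and S. Sankaranarayanan, ``Learning control Lyapunov functions from counterexamples and demonstrations,'' arXiv:1804.05285, 2018.
\bibitem{BGP} G. Braun, C. Guzm\'an, and S. Pokutta, ``Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 7, 2017.
\bibitem{Boyd} S. Boyd and L. Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.
\bibitem{Synthesis} A. Martinelli, M. Gargiani, and J. Lygeros, ``On the synthesis of Bellman inequalities for data-driven optimal control,'' in \emph{IEEE Conf. Decision and Control}, 2021, pp. 4352--4357.
\bibitem{Zanette} A. Zanette, ``Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL,'' in \emph{Int. Conf. Machine Learning}, 2021.
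\bibitem{John} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}. Interscience, 1948, pp. 187--204.
\bibitem{Ball} K. Ball, ``Ellipsoids of maximal volume in convex bodies,'' \emph{Geom. Dedicata}, vol. 41, pp. 241--250, 1992.
\end{thebibliography}

\end{document}
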